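# Targeting in Networks without Sparsity: Sharp Guarantees for Advertising and Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform serves $N$ agents of an unknown directed network whose remaining agents are latent. Ata, Belloni, and Candogan showed that few observations support asymptotically optimal advertising and pricing when the matrix linking the served agents' covariates to their outcomes is approximately sparse. We ask what can be guaranteed when sparsity is dropped and the network is required only to be nonnegative and diagonally dominant.

For advertising, suppose that agents share a known responsiveness to ads and that the rows and columns of the influence matrix sum to at most $\rho<1$. We determine the largest share of the optimal gain that $n$ adaptive experiments can guarantee when $n\to\infty$ and $n=N^{o(1)}$. It is a constant $\kappa(\rho)\ge 1/4$, given by a scalar recursion, and it tends to $1/4$ as $\rho\to1$. Comparing a blanket campaign with no campaign already secures $1/4$ asymptotically. By contrast, $o(N)$ observations with advertising drawn i.i.d. across agents guarantee asymptotically no more than having no data. For pricing, charging everyone half the outside price earns at least half the optimal revenue, and no policy with $N^{o(1)}$ experiments guarantees a larger constant over all such networks.

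## 1. Introduction

When consumers influence one another, the return to targeting a consumer depends on her position in the network. Sellers seldom know these positions, and many relevant consumers never appear in their records. Ata et al. (2018) showed that both obstacles can be overcome with panel data on the $N$ observable agents. Suppose that the response matrix of these agents is within $r_{1n}$, in the matrix $1$- and $\infty$-norms, of a matrix with $s_n$ nonzero entries per row and column. Under their moment and growth conditions, $n$ observations then give advertising and pricing decisions with relative loss $O(s_n^2\log N/n+r_{1n}^2)$.

This guarantee is silent when influence is spread over many weak ties. That leaves two questions. (i) What share of the optimal payoff can be secured with no sparsity condition? (ii) Which experiments secure it? We give matching upper and lower bounds for all subpolynomial sample sizes that tend to infinity. This range includes the polylogarithmic sample sizes emphasized by Ata et al.

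### 1.1. Advertising without Sparsity

Let $\rho<1$ bound the total influence that an agent exerts or receives. We measure a decision by its gain over not advertising, as a share of the optimal gain. For agents with a common, known responsiveness to ads, the best worst-case share behaves as follows when $n,N\to\infty$.

| Design | Sample size | Asymptotic guarantee | Limit as $\rho\to1$ |
|---|---|---|---|
| I.i.d. across agents and periods | $n=o(N)$ | exactly $4(1-\rho)/(2-\rho)^2$ | $0$ |
| Best nonadaptive design | $n=o(N)$ | between $1/4$ and $\kappa(\rho)$ | $1/4$ |
| Best adaptive design | $n=N^{o(1)}$ | exactly $\kappa(\rho)$ | $1/4$ |

Our first contribution is a pair of rules that work with any number of latent agents (Section 3). The simpler rule advertises to each agent in proportion to her response to a blanket campaign, and secures $1/4$. That response measures how much the agent *is influenced*, whereas the optimal decision depends on how much she *influences*. In a directed network the two can differ greatly, but diagonal dominance limits the angle between the corresponding vectors. The second rule is adaptive and secures $\kappa(\rho)-O(\log n/\sqrt n)$, with an error term independent of $N$.

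Our second contribution is the matching lower bounds (Section 4). The hard networks are unions of chains of different lengths. The platform can see how far an agent is from the start of her chain, but her value depends on how far she is from its end. We show that, on networks of fixed depth, subpolynomially many adaptive experiments reveal almost nothing about the latter distance.

### 1.2. Application: Pricing without Sparsity

Our third contribution concerns the pricing problem of Ata et al. (Section 5). A uniform price equal to half the outside price always earns at least half the optimal revenue. The same chain networks show that $N^{o(1)}$ experiments cannot improve this constant. Hence, over all diagonally dominant networks, experimentation raises the advertising guarantee from $0$ to $1/4$ and leaves the pricing guarantee at $1/2$.

### 1.3. Related Literature

**Learning to target:** The closest work is Ata et al. (2018), whose model and payoffs we use. Wang et al. (2026) give upper and lower regret bounds for adaptive targeting under row-sparse linear interference. Gleich et al. (2026) study adaptive policy learning with an unknown interference network. These papers concern the cost of learning an optimal decision. We find the share of the optimum that remains attainable when such a decision cannot be learned. Using the most influenced agents as proxies for the most influential ones is an idea of Carpentier and Valko (2016), whose analysis involves a parameter measuring the mismatch between the two groups.

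**Value of network information:** Candogan et al. (2012) relate the loss from prices that ignore the network to the asymmetry of influence. Hartline et al. (2008) introduced influence-and-exploit strategies, one of which is the benchmark in our pricing example. Our lower bounds cover every policy with the stated number of experiments.

**Learning without the transpose:** An experiment is a noisy product of the response matrix with a vector, while optimal targeting depends on its transpose. Boullé et al. (2024) and Halikias et al. (2026) study recovery and non-identifiability under such one-sided access. We obtain sharp approximation constants from nonnegativity and diagonal dominance, without a near-symmetry condition.

**Techniques:** The pointwise inequality behind Theorem 1 is a form of Kac's moment formula (see Fitzsimmons and Pitman 1999). Locating a best constant by the breakdown of a recursion goes back to de Bruijn (1963). The constant in Theorem 4 is that of the Kantorovich inequality. We control data-dependent averages by mutual information as in Russo and Zou (2016). Recursive information bounds for matrix-vector queries appear in Simchowitz et al. (2018). One step uses a weighted version of the normalized maximum likelihood of Shtarkov (1987), bounded through Fisher information in the manner of Górecki et al. (2025).

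## 2. Model and Preliminaries

The finite set of agents consists of $N$ observable agents $V_O$ and an unknown set $V_L$ of latent agents. In period $t$, consumption satisfies

$$y_i^{(t)}=a_i+z_ip_i^{(t)}+\sum_jG_{ij}y_j^{(t)}+\xi_i^{(t)} .$$

The platform chooses intensities $p^{(t)}\in[0,\bar p]^N$ for the observable agents and sees only their consumption. Latent agents receive no ads. We write $e$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. Inequalities, products, and squares of vectors are entrywise.

**Assumption 1.** *The matrix $G$ is nonnegative, with row and column sums at most $\rho\in(0,1)$. We have $0\le a_i\le\bar a$ and $a_i+\xi_i^{(t)}\ge0$. The shock vectors are i.i.d. over time and independent of the platform's randomization. Each coordinate has mean zero and variance at most $\sigma^2$.*

The condition on $G$ is Assumption 2 of Ata et al., with $\zeta=1-\rho$. Shocks may be arbitrarily dependent across agents. Let

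$$r_k=1+\rho+\dots+\rho^{k-1},\qquad r_0=0,\qquad \bar r=\frac1{1-\rho}.$$

The parameters $\rho$, $\sigma>0$, $\bar p>\bar r$, and $\bar a\ge\bar r(\sigma+\bar p)$ are fixed and known. The condition on $\bar p$ makes the optimum interior, and the condition on $\bar a$ leaves room for our examples.

Let $W=[(I-G)^{-1}]_{OO}$, the matrix that Ata et al. denote by $H^{-1}$. Then

$$y_O^{(t)}=v+W(zp^{(t)})+\varepsilon^{(t)},$$

where $v\ge0$ is unknown and $\varepsilon^{(t)}$ has mean zero. By Minkowski's inequality, $E(\varepsilon_i^{(t)})^2\le\bar r^2\sigma^2$. The following lemma is all we need about the latent agents.

**Lemma 1.** *Under Assumption 1, $W=(I-\rho P)^{-1}$ for a nonnegative $N\times N$ matrix $P$ whose row and column sums are at most one.*

The advertiser's payoff is $\Pi(p)=e^\top(v+W(zp))-\frac12\|p\|^2$. Except in Theorem 1, the responsiveness $z_i$ is common and known, and units are chosen so that $z_i=1$. The optimal decision is then the centrality vector

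$$p^\star=c:=W^\top e\in[1,\bar r]^N .$$

The *share* earned by a decision $p$ is

$$S(p)=\frac{\Pi(p)-\Pi(0)}{\Pi(p^\star)-\Pi(0)}=1-\frac{\|p-p^\star\|^2}{\|p^\star\|^2}. \tag{1}$$

Since $\Pi(0)\ge0$, the relative loss $R(p)=1-\Pi(p)/\Pi(p^\star)$ of Ata et al. is at most $1-S(p)$.

A *policy* uses a random seed $U$, runs $n$ periods, and returns $\hat p\in[0,\bar p]^N$. We distinguish three classes:

- In an *adaptive* policy, $p^{(t)}$ may depend on $U$ and on all earlier outcomes.
- In a *nonadaptive* policy, the covariates depend on $U$ alone. This includes the historical data of Ata et al., with any correlation across agents.
- In an *individually randomized* policy, all $p_i^{(t)}$ are i.i.d. from one distribution, as in their numerical study.

For each class, consider the supremum over policies of the infimum of $E\,S(\hat p)$ over instances satisfying Assumption 1. We denote these values by $\mathcal V^{\rm ad}(n,N)$, $\mathcal V^{\rm na}(n,N)$, and $\mathcal V^{\rm ind}(n,N)$.

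## 3. Advertising Rules for Large Networks

Section 3.1 gives a nonadaptive rule that secures $1/4$. Section 3.2 defines $\kappa(\rho)$, and Section 3.3 gives an algorithm that attains it. All proofs are in the appendices.

### 3.1. A Blanket Campaign

For even $n$, set $p^{(t)}=\bar pe$ in half of the periods and $p^{(t)}=0$ in the rest. Let $\hat u$ be the difference between the two average outcome vectors, divided by $\bar p$. Let $\hat p$ be the projection of $\hat u/2$ onto $[0,\bar p]^N$. This rule uses neither $\rho$ nor $z$.

**Theorem 1.** *Suppose that Assumption 1 holds, that the $z_i\in[\underline z,\bar z]$ are unknown with $\underline z>0$, and that $\bar p\ge\bar z\bar r$. Then*

$$E\,S(\hat p)\ge\frac14\Big(\frac{\underline z}{\bar z}\Big)^2-\frac{\bar r^2\sigma^2}{n\bar p^2\underline z^2}.$$

### 3.2. The Constant $\kappa(\rho)$

Consider a chain of $L$ agents, each influencing the next with weight $\rho$. The $k$th agent has centrality $r_{L+1-k}$. A platform that knows $k$ but not $L$ must give her an intensity $f_k$ that does not depend on $L$. Requiring the same share $\kappa$ for every $L$ leads to the following recursion.

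**Definition 1.** For $\kappa\in[0,1]$, set $f_0=0$ and

$$f_k=1+\sqrt{1+\rho f_{k-1}^2-\kappa\, r_{2k-1}},\qquad k\ge1. \tag{2}$$

We call $\kappa$ *admissible* if every radicand is nonnegative. The largest admissible value is denoted by $\kappa(\rho)$.

**Lemma 2.** *The value $\kappa(\rho)$ exists and has the following properties.*

*(i) We have $1/4\le\kappa(\rho)<1$, and $\kappa(\rho)\to1/4$ as $\rho\to1$.*

*(ii) For $\kappa=\kappa(\rho)$, we have $1<f_1<f_2<\cdots$. The limit is $F=\bar r(1-\sqrt{1-\kappa})<\bar r$, and $F-f_k=O(\rho^{2k})$.*

*(iii) For $\kappa=\kappa(\rho)$ and every $L\ge1$,*

$$f_L^2+\kappa r_L^2=2\sum_{k=1}^L\rho^{L-k}f_k,\qquad \sum_{k=1}^L\big(2f_kr_{L+1-k}-f_k^2\big)=\kappa\sum_{k=1}^Lr_k^2. \tag{3}$$

From now on, $f_k$ refers to $\kappa=\kappa(\rho)$. For illustration, $\kappa(0.5)\approx0.93$ and $\kappa(0.9)\approx0.66$. The guarantee on chains extends to every network.

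**Proposition 1.** *Under Assumption 1, the decision*

$$p^\circ=\sum_{k\ge0}(f_{k+1}-f_k)P^ke$$

*satisfies $S(p^\circ)\ge\kappa(\rho)$.*

### 3.3. The Algorithm

The vector $p^\circ$ involves $P$ but not $P^\top$, so it can be computed by experiments. For $x\in[0,1]^N$, let $\hat W[x]$ be the average outcome over $n_0$ new periods with $p=x$, minus the average over $n_0$ new periods with $p=0$. Let $\operatorname{clip}$ denote projection onto $[0,1]^N$.

**Algorithm 1.**

- **Initialize.** Set $J=\lceil\log n/(2\log(1/\rho))\rceil$, $n_0=\lfloor n/(4J^2)\rfloor$, and $h_0=e$.
- **Step 1.** For $k=0,\dots,J-1$, start from $x=0$ and apply the update
$$x\leftarrow\operatorname{clip}\Big(x+\tfrac{1-\rho^2}{\rho}\big(\hat W[h_k]-\rho\hat W[x]-h_k\big)\Big)$$
$J$ times. Call the result $h_{k+1}$.
- **Step 2.** Return $\hat p=\sum_{k=0}^J(f_{k+1}-f_k)h_k$.

**Theorem 2.** *Under Assumption 1, whenever $n\ge2$ and $n_0\ge1$, Algorithm 1 uses at most $n$ periods and satisfies*

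$$E\,S(\hat p)\ge\kappa(\rho)-C\frac{\log n}{\sqrt n},$$

*where $C$ depends only on $\rho$ and $\sigma$.*

## 4. Lower Bounds

The examples in this section have no latent agents, so the bounds also apply to fully observed networks. Their shocks are i.i.d. across agents and periods, with density

$$g(x)=\sigma^{-1}\cos^2\!\big(\pi x/(2\sigma)\big),\qquad |x|\le\sigma. \tag{4}$$

Bounded shocks allow us to meet the nonnegativity conditions of the model exactly.

### 4.1. Layered Networks

**Definition 2.** Fix $K\ge2$ and positive weights $\mu_1,\dots,\mu_K$, scaled so that $\sum_LL\mu_L=1$. Let $m_L=\lfloor\mu_LN\rfloor$ for $L\ge2$, and choose $m_1$ so that $\sum_LLm_L=N$. Divide the agents into known *layers* $V_1,\dots,V_K$ with $|V_k|=\sum_{L\ge k}m_L$.

Independently for each $k$, let $\omega_k$ be a uniformly random partition of $V_k$ into labeled *cells* $C_{k,L}$ of sizes $m_L$, for $k\le L\le K$. The *layered network* has

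$$G_{ij}=\rho/m_L\quad\text{for } i\in C_{k+1,L},\ j\in C_{k,L},$$

and no other edges. All agents have the same intercept $a_0$.

For each $L$, the cells $C_{1,L},\dots,C_{L,L}$ form a chain. Row and column sums are at most $\rho$, and $c_i=r_{L+1-k}$ on $C_{k,L}$. We write $\langle x\rangle_{k,L}$ and $\langle x\rangle_k$ for the averages of a vector $x$ over $C_{k,L}$ and over $V_k$.

The next result says that a policy with few experiments must treat the cells of a layer alike on average.

**Proposition 2.** *Consider a layered network with shocks (4), in which the covariates enter with a common coefficient $+1$ or $-1$. For all large $N$, every policy with $n\ge1$ periods satisfies*

$$\max_{k\le L}E\big(\langle\hat p\rangle_{k,L}-\langle\hat p\rangle_k\big)^2\le\begin{cases}Cn^{K-1}(\log N)/N&\text{if it is adaptive,}\\ Cn/N&\text{if it is nonadaptive.}\end{cases}$$

*The expectation includes the random partitions, and $C$ depends only on $K,\mu,\sigma,\bar p$.*

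The partition of layer $k$ leaks information in two ways. First, its cell averages drive layer $k+1$. These are only $K$ numbers, and they reveal $O(\log N)$ bits per period. Second, agents in different cells of layer $k$ receive different inputs. The platform can enlarge this difference only by using what it knows about layer $k-1$. The information bound therefore grows by a factor $O(n)$ per layer.

### 4.2. The Optimal Guarantee

We choose the weights $\mu$ so that the sequence $f_k$ is nearly the best response of a platform that sees only the layers.

**Theorem 3.** *There are numbers $\kappa_K<1$ with $\kappa_K\le\kappa(\rho)+Cq^K$, where $C$ and $q<1$ depend only on $\rho$, such that the following hold for each fixed $K\ge2$ as $N\to\infty$.*

*(i) If $n^{K-1}\log N=o(N)$, then $\limsup\mathcal V^{\rm ad}(n,N)\le\kappa_K$.*

*(ii) If $n=o(N)$, then $\limsup\mathcal V^{\rm na}(n,N)\le\kappa_K$.*

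Letting $K\to\infty$ and applying Theorems 1 and 2 gives our main result.

**Corollary 1.** *Let $n,N\to\infty$. If $\log n=o(\log N)$, then*

$$\mathcal V^{\rm ad}(n,N)\to\kappa(\rho).$$

*If $n=o(N)$, then every limit point of $\mathcal V^{\rm na}(n,N)$ lies in $[1/4,\kappa(\rho)]$.*

In these ranges, the constant $1/4$ of the blanket campaign is therefore the best one valid for all $\rho<1$.

**Remark 1 (The loss of Ata et al.).** The examples have $a_0=\sigma$, so $\Pi(0)\le\sigma\bar rN$, whereas $\Pi(p^\star)-\Pi(0)\ge N/2$. Hence $R(p)\ge(1-S(p))/(1+2\sigma\bar r)$. Since $\sigma$ can be any positive constant, the unavoidable relative loss comes arbitrarily close to $3/4$.

**Remark 2 (Degrees).** The hard networks need not be dense. Suppose that $n\to\infty$ and $n^K\le N$. Split the agents into groups of size between $n^K$ and $2n^K$, and place an independent layered network on each. From the viewpoint of one group, the other groups are part of the policy's random seed, so Proposition 2 applies to each group. The bound $\kappa_K$ thus holds with degrees at most $2n^K$, which is polylogarithmic in $N$ whenever $n$ is.

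### 4.3. Individually Randomized Data

The blanket campaign moves all covariates together. Without common variation of this kind, data do not improve the worst case.

**Theorem 4.** *If $N\to\infty$ and $n=o(N)$, then*

$$\mathcal V^{\rm ind}(n,N)\to\frac{4(1-\rho)}{(2-\rho)^2}.$$

*The decision $p=\frac{2}{2-\rho}e$, which uses no data, guarantees this share.*

At $\rho=0.9$ this value is about $0.33$, roughly half of $\kappa(0.9)$.

## 5. Application: Pricing

In the pricing model of Ata et al., consumption is $y=(\Lambda-G)^{-1}(a+\xi-p)$. Here $G\ge0$, and $\Lambda$ is diagonal with

$$\Lambda_{ii}>\max\Big\{\sum_jG_{ij},\ \sum_jG_{ji}\Big\}.$$

Latent agents pay the outside price $\bar p$, and $a_i+\xi_i>\bar p$ almost surely. The restrictions of Section 2 on $\bar p$ and $\bar a$ are not imposed. The platform chooses $p\in[0,\bar p]^N$ and earns $\Pi(p)=E[p^\top y_O]$, whose maximum we denote by $\Pi^\star$.

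**Theorem 5.** *(i) Every instance satisfies $\Pi(\bar pe/2)\ge\Pi^\star/2$.*

*(ii) For every $\epsilon>0$ there are $\rho<1$, $\sigma>0$, and $K$ with the following property. Consider policies that are adaptive with $n^{K-1}\log N=o(N)$, or nonadaptive with $n=o(N)$. For all large $N$, there is an instance with $\Lambda=I$, influence sums at most $\rho$, and shocks (4), on which*

$$E\,\Pi(\hat p)\le(1/2+\epsilon)\,\Pi^\star .$$

**Remark 3 (Binding constraints).** The pricing theorem of Ata et al. also assumes that the optimal prices are interior. Theorem 5 concerns the model without that assumption. We do not claim that $1/2$ is sharp among instances with interior optima.

## 6. Conclusions

Approximate sparsity cannot be removed from the asymptotic optimality of learned advertising decisions, even with adaptive experiments and arbitrarily small fixed noise. A constant share of the optimum survives its removal. With subpolynomially many experiments, this share is exactly $\kappa(\rho)$ for advertising with a common, known responsiveness. Over all diagonally dominant networks it is $1/4$ for advertising and $1/2$ for pricing. Latent agents lower none of these constants.

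Two questions remain open. First, for fixed $\rho$ we only bound the value of the best nonadaptive design between $1/4$ and $\kappa(\rho)$. Second, for $n=N^\gamma$ with $0<\gamma<1$, Theorem 3 keeps the adaptive value below one and forces it toward $\kappa(\rho)$ as $\gamma\to0$, but does not determine it.

## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** Block inversion gives $W=(I-\rho P)^{-1}$ with

$$\rho P=G_{OO}+G_{OL}(I-G_{LL})^{-1}G_{LO}\ge0 .$$

Since $G_{LO}e\le(I-G_{LL})e$ and $(I-G_{LL})^{-1}\ge0$, we have $(I-G_{LL})^{-1}G_{LO}e\le e$. Thus $\rho Pe\le G_{OO}e+G_{OL}e\le\rho e$. The same argument for $G^\top$ bounds the column sums. ∎

## Appendix B. Proofs of Section 3

**Proof of Theorem 1.** Here $p^\star=zc$ is feasible, and (1) still holds. Let $u=Wz$, so that $u=z+\rho Pu$. The rows of $\rho P$ sum to at most one, so Cauchy–Schwarz gives

$$\rho P(u^2)\ge(\rho Pu)^2=(u-z)^2 .$$

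Hence $(I-\rho P)u^2\le2zu$. Multiplying by the nonnegative row vector $e^\top W=c^\top$ yields

$$\|u\|^2\le2\,u^\top p^\star. \tag{5}$$

The same argument with $P^\top$ in place of $P$ and $e$ in place of $z$ gives $\|c\|^2\le2c^\top We$. Since $u\ge\underline zWe$ and $\underline zc\le p^\star\le\bar zc$, it follows that

$$\|p^\star\|^2\le2(\bar z/\underline z)^2\,u^\top p^\star. \tag{6}$$

By (5) and (6),

$$S(u/2)=\frac{u^\top p^\star-\|u\|^2/4}{\|p^\star\|^2}\ge\frac{u^\top p^\star}{2\|p^\star\|^2}\ge\frac14\Big(\frac{\underline z}{\bar z}\Big)^2 .$$

The estimate $\hat u/2$ is unbiased for $u/2$, and each coordinate has variance at most $\bar r^2\sigma^2/(n\bar p^2)$. Projection onto the feasible box cannot increase the distance to $p^\star$. The claim now follows from (1) and $\|p^\star\|^2\ge N\underline z^2$. ∎

**Proof of Lemma 2.** We use the identities $r_k=1+\rho r_{k-1}$ and $r_{2k-1}=r_k^2-\rho r_{k-1}^2$. By induction, each $f_k$ is continuous and nonincreasing in $\kappa$ on its domain, which is a closed interval containing $0$. The admissible values therefore form a closed interval, and $\kappa(\rho)$ exists.

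(i) For $\kappa=1$ the second radicand is $-\rho^2$, so $\kappa(\rho)<1$. For $\kappa=1/4$, suppose that $f_{k-1}\ge r_{k-1}/2$. Since $\rho r_{k-1}^2\ge(r_k-1)^2$, the $k$th radicand is at least

$$1+\tfrac12\rho r_{k-1}^2-\tfrac14r_k^2\ge1+\tfrac12(r_k-1)^2-\tfrac14r_k^2\ge(r_k/2-1)^2 .$$

Thus $f_k\ge r_k/2$, and $1/4$ is admissible by induction.

Now suppose that a fixed $\kappa$ is admissible along a sequence $\rho\to1$. By continuity it is admissible for $\rho=1$, where $r_k=k$. In that case (2) gives $f_k\le f_{k-1}+2$. Squaring (2) and summing gives

$$f_L^2+\kappa L^2=2\sum_{k\le L}f_k .$$

Let $\beta=\limsup f_L/L\le2$. Dividing by $L^2$ gives $\beta^2+\kappa\le\beta$, so $\kappa\le1/4$. This proves the limit.

(ii) The number $F=F(\kappa)$ is the smaller root of

$$(x-1)^2=1+\rho x^2-\kappa\bar r. \tag{7}$$

We make two observations, valid for every $\kappa\in(0,1)$.

- (a) If $f_k\ge F$, the next radicand exceeds $(F-1)^2$, so $f_{k+1}>F$. By induction, $\kappa$ is admissible.
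- (b) If $\kappa$ is admissible and $f_k\le f_{k-1}$, then $f_{k+1}<f_k$, because $r_{2k-1}$ is strictly increasing.

Take $\kappa=\kappa(\rho)$. Then $f_1=1+\sqrt{1-\kappa}>1$. If $f_k=1$ for some $k\ge2$, then (b) gives $f_{k+1}<1$, which is impossible. All radicands are therefore positive, and each $f_k$ is defined and continuous in a neighborhood of $\kappa(\rho)$. If some $f_k>F$, then (a) makes a slightly larger $\kappa$ admissible. Hence $f_k\le F$ for all $k$.

By (b), the sequence is either strictly increasing or eventually strictly decreasing. In both cases it converges to a root of (7) that is at most $F$, and hence to $F$. Since $f_k\le F$, only the increasing case is possible.

For the rate, let $\delta_k=F-f_k$. Subtracting the squared form of (2) from (7) gives

$$\rho(F+f_k)\delta_k=(F+f_{k+1}-2)\delta_{k+1}+\kappa\bar r\rho^{2k+1}.$$

We have $\delta_{k+1}\le\delta_k$, and $\rho(F+f_k)-(F+f_{k+1}-2)\to2\sqrt{1-\kappa}>0$. Thus $\delta_k=O(\rho^{2k})$.

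(iii) The squared form of (2) is

$$(f_k^2+\kappa r_k^2)-\rho(f_{k-1}^2+\kappa r_{k-1}^2)=2f_k .$$

Iterating gives the first identity in (3). Summing that identity over $1,\dots,L$ gives the second. ∎

**Proof of Proposition 1.** Both $p^\circ$ and $c$ are continuous in $P$. Replacing $P$ by $(1-\delta)P$ and letting $\delta\to0$, we may assume that its row and column sums are less than one.

Let $\alpha=e-Pe\ge0$ and $\beta=e-P^\top e\ge0$. For $k,l\ge1$, define

$$A_i(k)=(P^{k-1}\alpha)_i,\qquad B_i(l)=\big((P^\top)^{l-1}\beta\big)_i .$$

Telescoping gives $\sum_{k>j}A_i(k)=(P^je)_i$ and $\sum_{l>j}B_i(l)=((P^\top)^je)_i$. Hence $A_i$ and $B_i$ are probability distributions, and

$$p_i^\circ=\sum_kA_i(k)f_k,\qquad c_i=\sum_lB_i(l)r_l .$$

With $\kappa=\kappa(\rho)$, Jensen's inequality gives

$$2p_i^\circ c_i-(p_i^\circ)^2-\kappa c_i^2\ge\sum_{k,l}A_i(k)B_i(l)\big(2f_kr_l-f_k^2-\kappa r_l^2\big).$$

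The sum $\sum_iA_i(k)B_i(l)=\beta^\top P^{k+l-2}\alpha$ depends only on $k+l$. Summing over $i$, we obtain

$$\|c\|^2\big(S(p^\circ)-\kappa\big)\ge\sum_{L\ge1}\beta^\top P^{L-1}\alpha\sum_{k+l=L+1}\big(2f_kr_l-f_k^2-\kappa r_l^2\big).$$

Every inner sum vanishes by (3). ∎

**Proof of Theorem 2.** There are $J^2$ updates, each using $4n_0$ periods. For a random vector $x$, write $|x|=(E\|x\|^2/N)^{1/2}$. Each query uses new periods, so

$$|\hat W[x]-Wx|\le\delta:=\bar r\sigma\sqrt{2/n_0},$$

even when $x$ depends on earlier data.

Since $Wh-h=\rho WPh$, a noiseless update before clipping multiplies $x-Ph_k$ by

$$I-(1-\rho^2)W=\rho(\rho I-P)(I-\rho P)^{-1}.$$

This matrix has spectral norm at most $\rho$. Indeed, Lemma 1 gives $\|P\|_2\le1$, and for every vector $w$,

$$\|(I-\rho P)w\|^2-\|(\rho I-P)w\|^2=(1-\rho^2)\big(\|w\|^2-\|Pw\|^2\big)\ge0 .$$

Clipping does not increase the distance to $Ph_k\in[0,1]^N$, and noise adds at most $2\delta/\rho$ per update. Therefore

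$$|h_{k+1}-Ph_k|\le\eta:=\rho^J+2\bar r\delta/\rho,\qquad\text{and so}\qquad|h_k-P^ke|\le k\eta .$$

By Lemma 2(ii), $\sum_kk(f_{k+1}-f_k)<\infty$. It follows that

$$|\hat p-p^\circ|\le C\eta+(F-f_{J+1})\le C'\log n/\sqrt n .$$

Finally, $\hat p$, $p^\circ$, and $c$ lie in $[0,\bar r]^N$, and $\|c\|^2\ge N$. Thus $E\,S(\hat p)\ge S(p^\circ)-2\bar r|\hat p-p^\circ|$, and Proposition 1 completes the proof. ∎

## Appendix C. Proofs of Section 4

We use three standard facts.

- **(F1)** The mean of $m$ draws without replacement from a list of numbers in $[0,\bar p]$ differs from the mean of the list by more than $x$ with probability at most $2\exp(-2mx^2/\bar p^2)$ (Hoeffding 1963).
- **(F2)** We have $E\phi(X,Y)\le I(X;Y)+\log E\exp\phi(X',Y')$, where $X'$ and $Y'$ are independent with the same marginals as $X$ and $Y$. This is the Donsker–Varadhan inequality.
- **(F3)** We have $I(X;Y\mid Z)\le E\,\mathrm{KL}(P_{Y|X,Z}\,\|\,Q_{Y|Z})$ for every conditional law $Q_{Y|Z}$.

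Write $g_\tau(x)=g(x-\tau)$. The function $\sqrt g$ is Lipschitz and has compact support. Let $\gamma^2=\int((\sqrt g)')^2<\infty$. Then

$$\int\big(\sqrt{g_\tau}-\sqrt{g_{\tau'}}\big)^2\le\gamma^2(\tau-\tau')^2. \tag{8}$$

**Lemma 3.** *For every $m\ge1$ there is a density $Q_m$ on $\mathbb R^m$ such that, for all $\tau$ and $x$,*

$$\prod_{i=1}^mg_\tau(x_i)\le(1+2\gamma)\big(1+\sqrt m|\tau|\big)^2Q_m(x).$$

**Proof.** Let $\psi(\tau)=(1+\sqrt m|\tau|)^{-1}$ and $\phi_\tau(x)=\prod_i\sqrt{g_\tau(x_i)}$. Then $\int\phi_\tau^2\,dx=1$. Also $\int(\partial_\tau\phi_\tau)^2dx=m\gamma^2$, because $\int\sqrt g\,(\sqrt g)'=0$ removes the cross terms.

For fixed $x$, the function $\tau\mapsto\psi(\tau)\phi_\tau(x)$ is Lipschitz with compact support. Hence

$$\sup_\tau(\psi\phi_\tau)^2\le\int\psi\phi_\tau\,|\partial_\tau(\psi\phi_\tau)|\,d\tau .$$

Integrating over $x$ and applying Cauchy–Schwarz gives

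$$\int\sup_\tau(\psi\phi_\tau)^2\,dx\le\int\psi|\psi'|\,d\tau+\gamma\sqrt m\int\psi^2\,d\tau=1+2\gamma .$$

Take $Q_m$ proportional to $\sup_\tau(\psi\phi_\tau)^2$. ∎

**Proof of Proposition 2.** Let $D$ consist of the seed $U$ and all outcomes. All covariates and $\hat p$ are functions of $D$. Define $I_k=I(\omega_k;D\mid\omega_{-k})$ and $I_0=0$. The partitions are independent, so $I(\omega_k;D)\le I_k$. Also $I_k\le N\log K$, which bounds the entropy of $\omega_k$.

*Step 1: Separating cells requires information.* For fixed $x\in[0,\bar p]^N$, integrating the tail bound (F1) gives

$$E\exp\big(m_L(\langle x\rangle_{k,L}-\langle x\rangle_k)^2/\bar p^2\big)\le3 .$$

By (F2), every $x\in[0,\bar p]^N$ that is a function of $D$ therefore satisfies

$$N\,E\big(\langle x\rangle_{k,L}-\langle x\rangle_k\big)^2\le C(1+I_k). \tag{9}$$

If $x$ is a function of $U$ alone, the bound holds without $I_k$.

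*Step 2: The signals.* Fix a period and suppress its index. Let $\pm$ be the sign of the covariates, and set

$$\vartheta_k=\sum_{j<k}\rho^{k-j}\big(a_0\pm\langle p\rangle_j\big),\qquad \tilde y_i=y_i-(a_0\pm p_i)-\vartheta_k\quad(i\in V_k).$$

The residuals $\tilde y_i$ can be computed without knowing the partitions. For $i\in C_{k,L}$ we have $\tilde y_i=\tau_{k,L}+\xi_i$. Here $\tau_{1,L}=0$, and for $k\ge2$,

$$\tau_{k,L}=\rho\langle y\rangle_{k-1,L}-\vartheta_k=\sum_{j<k}\rho^{k-j}\Big(\pm\big(\langle p\rangle_{j,L}-\langle p\rangle_j\big)+\langle\xi\rangle_{j,L}\Big). \tag{10}$$

By (9) and the last expression in (10), $N\,E\tau_{k,L}^2\le T_k$ in every period, where

$$T_k=C\big(1+\max_{j<k}I_j\big)\ \text{ for adaptive policies},\qquad T_k=C\ \text{ for nonadaptive policies}. \tag{11}$$

*Step 3: The information recursion.* Order the outcomes by period and, within a period, by layer. Given $U$ and the partitions, their joint density is the following product of conditional densities:

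$$\prod_{t}\prod_{j}\prod_{L\ge j}\ \prod_{i\in C_{j,L}}g\big(\tilde y_i^{(t)}-\tau_{j,L}^{(t)}\big).$$

By the middle expression in (10), $\tau_{j,L}^{(t)}$ is a function of $\omega_{j-1}$, $U$, and earlier outcomes. Thus $\omega_k$ appears only in the factors of layers $k$ and $k+1$. We apply (F3) with a law $Q$ obtained by replacing these factors and keeping all others.

In layer $k$, replace each agent's factor by the uniform mixture $\bar g$ of the densities $g_{\tau_{k,L'}}$, $L'\ge k$. This mixture does not involve $\omega_k$. For $\tau=\tau_{k,L}$ we have $g_\tau\le K\bar g$. Convexity of the squared Hellinger distance and (8) give

$$\mathrm{KL}(g_\tau\|\bar g)\le\int\frac{(g_\tau-\bar g)^2}{\bar g}\le(1+\sqrt K)^2\int\big(\sqrt{g_\tau}-\sqrt{\bar g}\big)^2\le C\sum_{L'}\tau_{k,L'}^2 .$$

Summed over at most $N$ agents and $n$ periods, the expected cost is at most $CnT_k$.

If $k<K$, the cells of layer $k+1$ are known given $\omega_{-k}$. Replace the joint factor of $C_{k+1,L}$ by the density $Q_{m_L}$ of Lemma 3, evaluated at the residuals of that cell. The log likelihood ratio is at most

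$$\log(1+2\gamma)+2\log\big(1+\sqrt{m_L}\,|\tau_{k+1,L}|\big).$$

By Jensen's inequality, its expectation is at most $C\log(2+T_{k+1})$. Summing over cells and periods, we conclude that

$$I_k\le CnT_k+Cn\log(2+T_{k+1}),\qquad k<K. \tag{12}$$

*Step 4: Conclusion.* For nonadaptive policies, (11) and (12) give $I_k\le Cn$. For adaptive policies, $T_{k+1}\le CN$, so

$$I_k\le Cn\big(\log N+\max_{j<k}I_j\big).$$

By induction, $I_k\le Cn^k\log N$. Apply (9) to $\hat p$ for $k\le K-1$. Layer $K$ is a single cell, so there is nothing to prove for it. ∎

**Proof of Theorem 3.** Take a layered network with $a_0=\sigma$. It satisfies Assumption 1, and $\|c\|^2=\sum_Lm_L\sum_{k\le L}r_k^2$ does not depend on the partitions. By Jensen's inequality,

$$2c^\top\hat p-\|\hat p\|^2\le\sum_Lm_L\sum_{k\le L}\big(2r_{L+1-k}\langle\hat p\rangle_{k,L}-\langle\hat p\rangle_{k,L}^2\big).$$

In either case of the theorem, Proposition 2 lets us replace $\langle\hat p\rangle_{k,L}$ by $\langle\hat p\rangle_k$ at an expected cost of $o(N)$, uniformly over policies. Define

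$$s_k=\sum_{L\ge k}\mu_L,\qquad b_k=\sum_{L\ge k}\mu_Lr_{L+1-k}=\sum_{j=k}^K\rho^{j-k}s_j .$$

Since $2b_kx-s_kx^2\le b_k^2/s_k$ for every $x$, we obtain

$$E\,S(\hat p)\le\Gamma+o(1),\qquad\Gamma:=\frac{\sum_{k\le K}b_k^2/s_k}{\sum_{k\le K}s_kr_k^2}. \tag{13}$$

This expectation averages over the partitions, so the same bound holds for some fixed network. Cauchy–Schwarz gives $b_k^2/s_k\le\sum_{L\ge k}\mu_Lr_{L+1-k}^2$, strictly for $k=1$. Hence $\Gamma<1$.

It remains to choose the weights. The ratio $\Gamma$ is unchanged by scaling, so we may ignore their normalization. Define an infinite sequence by

$$s_1=1,\qquad s_{k+1}=s_k\,\frac{f_k-1}{\rho f_{k+1}} .$$

By Lemma 2(ii), $0<s_{k+1}/s_k\le q:=(F-1)/(\rho F)<1$. The weights $\mu_L=s_L-s_{L+1}$ for $L<K$ and $\mu_K=s_K$ are therefore positive, and their tail sums are $s_1,\dots,s_K$.

The definition reads $f_ks_k=s_k+\rho f_{k+1}s_{k+1}$. Iterating gives

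$$f_ks_k=\sum_{j\ge k}\rho^{j-k}s_j\ge b_k. \tag{14}$$

By (3) and (14),

$$\sum_{L\ge1}s_L\big(f_L^2+\kappa(\rho)r_L^2\big)=2\sum_{k\ge1}f_k\sum_{L\ge k}\rho^{L-k}s_L=2\sum_{k\ge1}s_kf_k^2 .$$

Thus $\sum_{k\ge1}s_kf_k^2=\kappa(\rho)\sum_{k\ge1}s_kr_k^2$. By (14), this quantity bounds the numerator in (13). The denominator is at least one and omits a tail of at most $\bar r^2q^K/(1-q)$. Therefore

$$\kappa_K:=\Gamma\le\kappa(\rho)+\frac{\bar r^2q^K}{1-q}. \qquad∎$$

**Proof of Theorem 4.** The stated decision has entries $p_i=2\bar r/(1+\bar r)$. For $c_i\in[1,\bar r]$ we have $|p_i-c_i|\le\frac{\bar r-1}{\bar r+1}c_i$. Its share is thus at least

$$\frac{4\bar r}{(1+\bar r)^2}=\frac{4(1-\rho)}{(2-\rho)^2}.$$

For the converse, let $\nu$ be the mean of the covariates and fix $K$. Let $\omega$ be a uniformly random partition of all agents into $C_0,C_1,\dots,C_K$, where each of $C_1,\dots,C_K$ has size $m=\lfloor N/(K(1+\bar r))\rfloor$. For $1\le k<K$, set $G_{ij}=\rho/m$ when $i\in C_{k+1}$ and $j\in C_k$. Agents in $C_0$ are isolated.

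Let $y_0=\bar r(\sigma+\nu)$. Set $a_i=\sigma+\rho y_0\le\bar a$ on $C_0\cup C_1$ and $a_i=\sigma$ elsewhere, and use the shocks (4). Every agent then has mean consumption $y_0$. For $i\in C_k$,

$$y_i-p_i-\sigma-\rho y_0=\tau_k+\xi_i,\qquad \tau_k=\sum_{1\le j<k}\frac{\rho^{k-j}}m\sum_{l\in C_j}(p_l-\nu+\xi_l).$$

The summands are independent, centered, and bounded. Hence $E\tau_k^2\le C/N$, $E\tau_k^4\le C/N^2$, and $|\tau_k|\le B:=\bar r(\bar p+\sigma)$.

Let $h=g+1/N$ on $[-B-\sigma,B+\sigma]$ and $h=0$ elsewhere, and let $\tilde g=h/\int h$. Since $\sqrt g$ is Lipschitz, $|g_\tau-g|\le C(|\tau|\sqrt g+\tau^2)$. Using $\log x\le x-1$ and $\int h\ge1$, we obtain for $|\tau|\le B$ that

$$\mathrm{KL}(g_\tau\|\tilde g)\le\log\int h+\int\frac{(g_\tau-h)^2}{h}\le C\Big(\frac1N+\tau^2+N\tau^4\Big).$$

Apply (F3) with a reference law under which the seed and the covariates keep their distribution and the residuals are i.i.d. with density $\tilde g$. Each of the $nN$ residuals costs $O(1/N)$ in expectation, so $I(\omega;D)\le Cn=o(N)$.

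As in Step 1 of Proposition 2, the average of $\hat p$ over each cell is then within $o(1)$, in mean square, of its average over all agents. The vector $c$ is constant on cells, so the argument leading to (13) gives

$$E\,S(\hat p)\le\frac{(e^\top c/N)^2}{\|c\|^2/N}+o(1).$$

We have $c_i=1$ on $C_0$ and $c_i=r_{K+1-k}$ on $C_k$ for $k\ge1$. Letting $N\to\infty$ and then $K\to\infty$ gives $e^\top c/N\to2\bar r/(1+\bar r)$ and $\|c\|^2/N\to\bar r$. The bound tends to $4\bar r/(1+\bar r)^2$. ∎

## Appendix D. Proofs of Section 5

**Proof of Theorem 5.** Choose units so that $\bar p=1$.

(i) Let $M=\Lambda-G$ and $W=[M^{-1}]_{OO}$. The Neumann series gives $M^{-1}\ge0$. For $x\in\mathbb R^N$ and $w=M^{-1}(x;0)$, diagonal dominance gives $x^\top Wx=w^\top Mw\ge0$. Expected revenue is

$$\Pi(p)=p^\top W(e-p)+p^\top d,\qquad d=[M^{-1}(a-e)]_O\ge0 .$$

For $p\in[0,1]^N$ and $x=2p-e$,

$$p^\top W(e-p)\le p^\top W(e-p)+(e-p)^\top Wp=\tfrac12e^\top We-\tfrac12x^\top Wx\le\tfrac12e^\top We .$$

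Hence $\Pi(p)\le\frac12e^\top We+e^\top d=2\Pi(e/2)$.

(ii) Take a layered network with $\Lambda=I$ and $a_0=1+2\sigma$, so that $a_i+\xi_i>1$. Define the revenue of a chain by

$$\Psi_L(x)=\sum_{1\le j\le k\le L}\rho^{k-j}x_k(a_0-x_j).$$

By Jensen's inequality,

$$\Pi(p)\le\sum_Lm_L\Psi_L\big(\langle p\rangle_{1,L},\dots,\langle p\rangle_{L,L}\big),$$

with equality when $p$ is constant on cells. Thus $\Pi^\star=\sum_Lm_L\max\Psi_L$. By Proposition 2, averaging over the partitions,

$$\limsup_{N\to\infty}\frac{E\,\Pi(\hat p)}{\Pi^\star}\le\frac{\max_{x\in[0,1]^K}\sum_L\mu_L\Psi_L(x)}{\sum_L\mu_L\max_{x\in[0,1]^K}\Psi_L(x)}. \tag{15}$$

The right side is unchanged by scaling $\mu$. For fixed $K$ and $\mu$, it is continuous in $(\rho,a_0)$ at $(1,1)$. It therefore suffices to make it smaller than $1/2+\epsilon$ at that point.

Let $\rho=a_0=1$. Charging $0$ in the first $\lfloor L/2\rfloor$ cells and $1$ in the rest shows that $\max\Psi_L\ge(L^2-1)/4$. For any $x$, let $Y_k=\sum_{j\le k}(1-x_j)$. Then

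$$\Psi_L(x)=\sum_{k\le L}Y_k-\sum_{k\le L}(Y_k-Y_{k-1})Y_k\le\sum_{k\le L}Y_k-\tfrac12Y_L^2 .$$

With $s_k=\sum_{L\ge k}\mu_L$, it follows that

$$\sum_L\mu_L\Psi_L(x)\le\sum_{k\le K}\big(s_kY_k-\tfrac12\mu_kY_k^2\big)\le\sum_{k\le K}\frac{s_k^2}{2\mu_k}.$$

Choose $s_k=1/(k(k+1))$ for $k\le K$. Then $\mu_k\ge2/(k(k+1)(k+2))$, with equality for $k<K$. The numerator of (15) is at most

$$\sum_{k\le K}\frac{k+2}{4k(k+1)}=\tfrac14\log K+O(1),$$

and the denominator is at least

$$\sum_{L\le K}\frac{L-1}{2L(L+2)}=\tfrac12\log K-O(1).$$

For large $K$ the ratio is below $1/2+\epsilon$. Fix such a $K$, and then take $\rho$ close to one and $\sigma$ close to zero. For all large $N$, some realization of the partitions is the required instance. ∎
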